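# A 1.82–Approximation Algorithm for Fault–Tolerant Facility Location with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric fault–tolerant facility location problem, a demand point $j$ pays a weighted sum of the distances to its $r_j$ closest open facilities. Guha, Meyerson and Munagala obtained a factor 2.408 approximation when the weights are non-increasing, and the later improvements of that factor need the same assumption. We give a deterministic polynomial time factor 1.82 approximation for *arbitrary* non-negative weights and arbitrary requirements. The best previous factor we know of in this generality is 3.16. We also show that with arbitrary weights a factor of 1.465 is NP-hard to achieve, so the factor $1.463\ldots$ of classical facility location does not carry over.

## 1 Introduction

Facility location balances the cost of building facilities against the cost of reaching them. When facilities can fail, a demand point also cares about its second closest facility, its third closest, and so on. Guha, Meyerson and Munagala [7] modeled this by a weighted sum of these distances, with weights that do not increase with the rank. That restriction excludes natural objectives. A client that waits for a quorum of $r$ replicas is delayed by the $r^{th}$ closest one. A sensor that must keep $r$ base stations in range pays for the distance to the $r^{th}$ [8]. In both cases the weights are $(0,\ldots,0,1)$.

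In this paper we remove the restriction from the main theorem of [7] and lower its factor from 2.408 to 1.82 (Theorem 4.2). For unrestricted weights this improves the factor 3.16 of Hajiaghayi, Hu, Li, Li and Saha [8]. We do not improve the factor 1.7245 of [3], which applies to non-increasing weights.

We scale a fractional solution by a random factor and round it with two guarantees. The number of open facilities in any set is distributed as a sum of independent Bernoulli variables. Also, each whole unit of fractional facility within distance $s$ of a demand yields an open facility within distance $3s$. Together these imply that nearby units make some of the Bernoulli variables constant, which sharpens the tail bounds. A demand with few such units has a small residual requirement, and then has a good chance of being satisfied before its fractional requirement is met. The analysis trades these two effects against each other.

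Finally, we show that arbitrary weights change the approximability of facility location. A factor of 1.465 is NP-hard to achieve (Theorem 5.1), whereas the classical problem admits the factor $1.463\ldots$.

## 2 Problem Statement

We are given facilities $\mathcal F$ and demand points $\mathcal D$ in a metric $c$; several may share a location. Facility $i$ costs $f_i\ge0$ and can be opened at most once. Demand $j$ has a requirement $1\le r_j\le|\mathcal F|$ and weights $w_j^{(1)},\ldots,w_j^{(r_j)}\ge0$, in no particular order. All data are rational. Let $c_j^{(r)}(S)$ be the distance from $j$ to its $r^{th}$ closest facility in $S$. We seek $S\subseteq\mathcal F$ with $|S|\ge\max_j r_j$ minimizing

$$\sum_{i\in S}f_i+\sum_j\sum_{r\le r_j}w_j^{(r)}c_j^{(r)}(S).$$

Let $B_j(s)=\{i\in\mathcal F:c_{ij}\le s\}$. We use the following compact form of the knapsack cover relaxation of [8]. The variable $z_j^{(r)}(s)$ indicates that $B_j(s)$ contains at least $r$ open facilities.

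$$\text{Minimize}\quad\sum_i f_iy_i+\sum_{j,r}w_j^{(r)}\int_0^\infty\bigl(1-z_j^{(r)}(s)\bigr)\,ds$$

$$\begin{array}{rcll}
\sum_{i\in B_j(s)}\min\{y_i,z_j^{(r)}(s)\}&\ge& r\,z_j^{(r)}(s)&\forall j,r,s\\
z_j^{(r)}(s)&=&1&\text{if }B_j(s)=\mathcal F\\
y_i,\ z_j^{(r)}(s)&\in&[0,1]&\forall i,j,r,s
\end{array}$$

For each $j$ and $r$ there is one variable per distinct ball, and each minimum can be replaced by a variable bounded by both arguments. This is therefore a linear program of polynomial size. Every feasible $S$ gives a 0/1 solution of the same cost. For an optimal fractional solution $(y,z)$, write

$$F^*=\sum_if_iy_i,\qquad \mathcal C_j^{(r)}=\int_0^\infty\bigl(1-z_j^{(r)}(s)\bigr)ds,\qquad C^*=\sum_{j,r}w_j^{(r)}\mathcal C_j^{(r)}.$$

### 2.1 Previous Results

Jain and Vazirani [11] introduced the problem with equal weights and obtained a logarithmic factor. The factor 2.408 of [7] was lowered to 2.076 by Swamy and Shmoys [17] and to 1.7245 by Byrka, Srinivasan and Swamy [3]. These results use assignment relaxations, which do not express the objective once weights can increase. The first constant factor for arbitrary weights is due to [8].

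We borrow several ideas. Random scaling comes from [15, 12]. Bundles of unit mass were used for fault–tolerant problems in [19, 8], and a guarantee like Lemma 4.3 is obtained in [3] by laminar clustering. Our rounding is a variant of pivotal sampling, or dependent rounding [4, 16]. Lemma 4.4 is the analogue of a result of Brändén and Jonasson [2] for pivotal sampling. The new part of the upper bound is the joint use of Lemmas 4.3 and 4.4, and the resulting analysis in Sections 4.3 and 4.4.

### 2.2 Recent Work

Let $\alpha_*=1.4630\ldots$ solve $\alpha_*=1+2e^{-\alpha_*}$. Guha and Khuller [6] showed that classical facility location is hard to approximate below $\alpha_*$. A result of OpenAI on $k$-median [13] implies the factor $\alpha_*+\varepsilon$, and Hajiaghayi, Mahdian and Mirrokni [9] attain $\alpha_*$ itself. Our proofs do not use these two results.

## 3 Structuring the Fractional Solution

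Keep $y$ fixed and raise each $z_j^{(r)}(s)$ to its largest feasible value. A value that is feasible for a ball is feasible for every larger ball, so we have:

**Proposition 3.1** *The solution remains optimal, and $z_j^{(r)}(s)$ is non-decreasing in $s$.*

We analyze one pair $(j,r)$ at a time, and then write $B(s)$ and $z(s)$ for $B_j(s)$ and $z_j^{(r)}(s)$. For a vector $p$ and a set $B$, let $p(B)=\sum_{i\in B}p_i$.

**Definition 3.1** *For $\alpha>0$, let $O=\{i:y_i\ge\alpha\}$. Put $p_i=0$ for $i\in O$ and $p_i=y_i/\alpha<1$ otherwise. The residual requirement and the fractional supply at radius $s$ are*

$$R(s,\alpha)=r-|B(s)\cap O|,\qquad A(s,\alpha)=p(B(s)).$$

Note that $R$ is non-increasing in $s$ and non-decreasing in $\alpha$, and that $A$ is non-decreasing in $s$.

**Proposition 3.2** *We have $A(s,\alpha)\ge R(s,\alpha)\,z(s)/\alpha$. If $z(s)<\alpha$, then $R(s,\alpha)\ge1$.*

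**Proof:** The first constraint gives $r z(s)\le|B(s)\cap O|\,z(s)+\alpha A(s,\alpha)$. If $R(s,\alpha)\le0$, then $r$ facilities of $B(s)$ have $y_i\ge\alpha$. In that case $\alpha$ is a feasible value for $z(s)$, so $z(s)\ge\alpha$. ■

## 4 The Algorithm

The first phase chooses $\alpha$ and opens $O$. The second rounds $p$ to a random set $T$ disjoint from $O$. The output is $S=O\cup T$.

### 4.1 Phase 1: Scaling

Let $h=0.36$ and let $U$ be uniform in $[0,1]$. Put

$$\hat\alpha=\min\{2h,\ he^U\},\qquad \alpha=\lfloor2000\hat\alpha\rfloor/2000.$$

Thus $\hat\alpha$ has density $1/t$ at $t\in[h,2h)$ and an atom of mass $1-\ln2$ at $2h$. The threshold $\alpha$ takes 721 values. We open the set $O$ of Definition 3.1.

**Lemma 4.1** $\mathbf E[1/\alpha]<1.82$.

**Proof:** We have $\mathbf E[1/\hat\alpha]=(2-\ln2)/(2h)<1.8151$ and $\hat\alpha/\alpha\le1+1/720$. ■

### 4.2 Phase 2: Rounding

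Start with $p^0=p$. For $l=1,2,\ldots$, perform Steps A and B as long as $p^{l-1}(\mathcal F)\ge1$.

- **Step A – Choosing a Ball:** Among all balls $B_j(s)$ with $p^{l-1}(B_j(s))\ge1$, take one of smallest radius. Let the *bundle* $P_l$ be an inclusion-minimal subset of it with $p^{l-1}(P_l)\ge1$. Pick any $k\in P_l$ as its *pivot*.

- **Step B – Removing One Unit:** Let $\theta=p^{l-1}(P_l)-1$. By minimality, $\theta<p_k^{l-1}<1$. Set $p^l_k=\theta$ and $p^l_i=0$ for $i\in P_l\setminus\{k\}$. Leave the other entries unchanged.

Each iteration removes exactly one unit of mass, so the number $m$ of iterations is at most $|\mathcal F|$.

- **Step C – Rounding the Remainder:** Put each $i$ in $T_m$ independently with probability $p^m_i$.

- **Step D – Opening One Facility per Bundle:** For $l=m,\ldots,1$, form $T_{l-1}$ by adding one facility to $T_l$. Let $k$ and $\theta$ be those of iteration $l$, and put
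$$q=\frac{p_k^{l-1}-\theta}{1-\theta},\qquad W=p^{l-1}(P_l\setminus\{k\})=1+\theta-p_k^{l-1}>0.$$
If $k\notin T_l$, add $k$ with probability $q$. In all other cases add one $i\in P_l\setminus\{k\}$, chosen with probability $p_i^{l-1}/W$.

We open $T=T_0$. In the next three lemmas $\alpha$ is fixed.

**Lemma 4.2** *For all $i$ and $l$, $\Pr[i\in T_l]=p_i^l$. Step D always adds a new facility.*

**Proof:** We use downward induction on $l$. The set $T_l$ avoids $P_l\setminus\{k\}$, where $p^l$ vanishes, so the added facility is new. The pivot lies in $T_{l-1}$ with probability $\theta+(1-\theta)q=p_k^{l-1}$. Some other member of $P_l$ is added with probability $1-(1-\theta)q=W$, so $i\in P_l\setminus\{k\}$ is added with probability $p_i^{l-1}$. ■

**Lemma 4.3** *For all $j$ and $s$, we always have $|T\cap B_j(3s)|\ge\lfloor p(B_j(s))\rfloor$.*

**Proof:** Let $l$ be the first index with $p^l(B_j(s))<1$. By Step A, the bundles $P_1,\ldots,P_l$ lie in balls of radius at most $s$. They removed more than $p(B_j(s))-1$ from $B_j(s)$, and each removed at most 1. Hence at least $\lfloor p(B_j(s))\rfloor$ of them meet $B_j(s)$. Each of these lies in $B_j(3s)$ by the triangle inequality and adds a new facility to $T$. ■

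For $s$ with $B_j(s)=\mathcal F$ we have $z(s)=1$. Proposition 3.2 and Lemma 4.3 then give $|S|\ge r_j$, so the output is always feasible.

Call a random variable a *Bernoulli sum* if it is distributed as a sum of finitely many independent 0/1 variables.

**Lemma 4.4** *For every $B\subseteq\mathcal F$, the variable $|T\cap B|$ is a Bernoulli sum.*

**Proof:** Let $\Gamma_l(v)=\mathbf E\prod_{i\in T_l}v_i$. For the bundle $P_l$ put

$$L=\frac1W\sum_{i\in P_l\setminus\{k\}}p_i^{l-1}v_i,\qquad \sigma=qv_k+(1-q)L.$$

Write $\Gamma_l=\Gamma'+v_k\Gamma''$, where $\Gamma'$ and $\Gamma''$ involve no variable of $P_l$. Step D gives $\Gamma_{l-1}=\sigma\Gamma'+v_kL\Gamma''$. In other words,

$$\Gamma_{l-1}(v)=\sigma\,\Gamma_l(v'),\qquad v'_k=\Bigl(\frac qL+\frac{1-q}{v_k}\Bigr)^{-1},\quad v'_i=v_i\ \ (i\ne k).\tag{1}$$

Let $H\subset\mathbb C$ be an open half-plane that contains 1 and has 0 on its boundary. Both $H$ and $1/H$ are convex, so $H$ is closed under weighted arithmetic and harmonic means. Therefore $\Gamma_m=\prod_i(1-p^m_i+p^m_iv_i)$ has no zero in $H^{\mathcal F}$. By (1) and induction, neither does $\Gamma_0$.

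Every complex $t\notin(-\infty,0]$ lies in some such $H$. Setting $v_i=t$ on $B$ and $v_i=1$ elsewhere, we see that all roots of $\mathbf E\,t^{|T\cap B|}$ are real and non-positive. This polynomial equals 1 at $t=1$, so it is a product of factors $1-a+at$ with $0<a\le1$. ■

### 4.3 Two Tail Estimates

For an integer $k\ge1$, let $G_k(\lambda)=e^{-\lambda}\sum_{i<k}\lambda^i/i!$ and $\pi_k=e^{-k}k^k/k!$. We use three classical facts.

- **(a)** A Bernoulli sum $N$ with $\mathbf EN\ge\lambda\ge k$ satisfies $\Pr[N<k]\le G_k(\lambda)$. This is the binomial comparison of Hoeffding [10, Theorem 4], after padding with trials of probability zero and passing to the Poisson limit.
- **(b)** Among Bernoulli sums with a given mean and number of trials, $\Pr[N\ge k]$ is minimized by an integer constant plus a binomial variable [10, Corollary 2.1].
- **(c)** $G_k(k)\le\frac12-\frac13\pi_k$. This is Ramanujan's inequality, proved in [18].

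**Lemma 4.5** *For $k\ge2$ and $\lambda\ge k$, we have $G_k(\lambda)\le\frac12\bigl(\frac{k+2}{\lambda+2}\bigr)^4$.*

**Proof:** The function

$$\eta(\lambda)=-\frac{G_k'(\lambda)}{G_k(\lambda)}=\frac{\lambda^{k-1}/(k-1)!}{\sum_{i<k}\lambda^i/i!}$$

is increasing, so $G_k(\lambda)\le G_k(\lambda_0)e^{-\eta(\lambda_0)(\lambda-\lambda_0)}$ for any $\lambda_0>0$. Put $V=\bigl(\frac{\lambda_0+2}{k+2}\bigr)^4G_k(\lambda_0)$, $b=(\lambda_0+2)\eta(\lambda_0)$ and $t=\frac{\lambda+2}{\lambda_0+2}$. Then

$$\Bigl(\frac{\lambda+2}{k+2}\Bigr)^4G_k(\lambda)\le Vt^4e^{-b(t-1)}\le V\omega(b),\qquad\text{where }\omega(b)=(4/b)^4e^{b-4}.$$

For $k\le9$ we evaluate this directly.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $\lambda_0$ | 3 | 4.25 | 5 | 6 | 7 | 8 | 9 | 10 |
| $V\approx$ | .4862 | .4973 | .4910 | .4863 | .4817 | .4776 | .4742 | .4714 |
| $b\approx$ | 3.750 | 3.952 | 3.708 | 3.757 | 3.822 | 3.898 | 3.977 | 4.060 |
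| $V\omega(b)\le$ | .491 | .498 | .497 | .491 | .484 | .479 | .475 | .472 |

For $k\ge10$ take $\lambda_0=k$. Then $t\ge1$, $V\le\frac12-\frac13\pi_k$ and $b=(k+2)\pi_k/V$. Stirling's bound gives $\pi_k\ge0.395/\sqrt k$. If $b\ge4$, which holds for all $k\ge22$, then $t^4e^{-b(t-1)}\le1$ and we are done. Otherwise we use that $\omega$ decreases on $(0,4]$:

- For $10\le k\le11$, we have $V\le0.4604$, $b\ge3.25$ and $\omega(b)<1.084$.
- For $12\le k\le21$, we have $V\le0.4713$, $b\ge3.38$ and $\omega(b)<1.056$.

In both ranges $V\omega(b)<\frac12$. ■

The first estimate applies when the supply meets the requirement. It improves with the number $n$ of facilities that are certain to open. Put

$$\Delta_0=0.255,\qquad\Delta_1=0.106,\qquad\Delta_n=0\ \text{ for }n\ge2.$$

**Lemma 4.6** *Let $R$ and $n\ge0$ be integers and let $\xi\ge1$. If a Bernoulli sum $N$ is always at least $n$ and $\mathbf EN\ge R\xi$, then $\Pr[N<R]\le\frac12(\xi^{-4}+\Delta_n)$.*

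**Proof:** We may assume $n\le2$ and $k=R-n\ge1$. At least $n$ of the independent trials have probability 1, so $N-n$ is a Bernoulli sum. By (a), $\Pr[N<R]\le G_k(\lambda)$ with $\lambda=k+(k+n)(\xi-1)$.

*Case 1: $k\ge2$.* Let $a=\frac{k+n}{k+2}$, so that $\frac{n+2}4\le a\le1$. Then $\frac{\lambda+2}{k+2}=1+a(\xi-1)\ge\xi^a$. Lemma 4.5 gives $G_k(\lambda)\le\frac12\xi^{-(n+2)}$.

*Case 2: $k=1$ and $n\ge1$.* Here $\xi^{n+2}G_1(\lambda)=\xi^{n+2}e^{n-(n+1)\xi}\le\bigl(\frac{n+2}{n+1}\bigr)^{n+2}e^{-2}<\frac12$, so the same bound holds.

In these two cases the lemma follows from $\xi^{-2}-\xi^{-4}\le\frac14$ and $\xi^{-3}-\xi^{-4}\le\frac{27}{256}<0.106$.

*Case 3: $k=1$ and $n=0$.* The function $e^{-\xi}-\frac12\xi^{-4}$ is negative at 1 and tends to 0. At a critical point $\xi^5e^{-\xi}=2$, which forces $\xi>1.57$. Its value there is $(4-\xi)/(2\xi^5)<0.1275=\Delta_0/2$. ■

The second estimate applies when the supply falls short. For $0\le x<1$ define

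$$g_1(x)=1-e^{-x},\qquad g_R(x)=\tfrac12\max\{0,\,Rx-R+1\}\ \text{ for }R\ge2.$$

**Lemma 4.7** *Let $R\ge1$ be an integer and let $0\le x<1$. A Bernoulli sum $N$ with $\mathbf EN\ge Rx$ satisfies $\Pr[N\ge R]\ge g_R(x)$.*

**Proof:** For $R=1$ use $\Pr[N=0]\le e^{-\mathbf EN}$. For $R\ge2$ we may assume $\theta=Rx-R+1>0$ and, after lowering the probabilities of the trials, $\mathbf EN=Rx$. By (b) it suffices to show $\psi(\theta)\ge\theta/2$, where

$$\psi(\tau)=\Pr\bigl[\mathrm{Bin}\bigl(\nu,\tfrac{k-1+\tau}{\nu}\bigr)\ge k\bigr],\qquad1\le k\le\nu.$$

If $k=1$, then $\psi(\theta)\ge1-e^{-\theta}\ge\theta/2$. If $k=\nu$, then $\psi(\theta)=(1-\frac{1-\theta}k)^k\ge\theta$.

Otherwise $\psi'(\tau)=\beta_{k-1}$, where $\beta_i=\Pr[\mathrm{Bin}(\nu-1,\frac{k-1+\tau}\nu)=i]$. Since

$$\frac{\beta_{k-2}\beta_k}{\beta_{k-1}^2}=\frac{k-1}{k}\cdot\frac{\nu-k}{\nu-k+1}\ge\frac14,$$

we have $\beta_{k-2}+\beta_k\ge\beta_{k-1}$, and so $\psi'\le\frac12$ on $[0,1]$. By (a) and (c), $\psi(1)\ge\frac12$. Hence $\psi(\theta)\ge\theta/2$. ■

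### 4.4 Analysis of the Cost

Define

$$D_R(x)=\Delta_{\lfloor Rx\rfloor}-g_R(x),\qquad
K(s,\alpha)=\begin{cases}\frac12\alpha^4\bigl(z(s)^{-4}-1\bigr)&\text{if }\alpha\le z(s),\\[2pt] 1+\alpha^4+D_{R(s,\alpha)}\bigl(z(s)/\alpha\bigr)&\text{if }\alpha>z(s).\end{cases}$$

**Lemma 4.8** *For fixed $\alpha$, we have $\mathbf E\,c_j^{(r)}(S)\le\int_0^\infty K(s,\alpha)\,ds$.*

**Proof:** We drop $\alpha$ from $R$ and $A$. Let $N(s)=|T\cap B(s)|$ and $\varphi(s)=\Pr[N(s)<R(s)]$, so that $\mathbf E\,c_j^{(r)}(S)=\int_0^\infty\varphi(s)\,ds$. By Lemmas 4.2–4.4 and Proposition 3.2, $N(s)$ is a Bernoulli sum of mean $A(s)\ge R(s)z(s)/\alpha$, and it is always at least $\lfloor A(s/3)\rfloor$.

If $z(s)<\alpha$, put

$$Y(s)=\tfrac12\bigl(\alpha^4+\Delta_{\lfloor A(s)\rfloor}\bigr),\qquad X(s)=1-g_{R(s)}(z(s)/\alpha)-Y(s).$$

Otherwise put $Y(s)=0$ and $X(s)=K(s,\alpha)\ge0$. Both functions vanish for large $s$, and $Y$ is non-increasing. We claim that $\varphi(s)\le X(s)+Y(s/3)$.

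*Case 1: $\alpha\le z(s/3)$.* Then $N(s)\ge\lfloor A(s/3)\rfloor\ge R(s/3)\ge R(s)$, so $\varphi(s)=0$.

*Case 2: $z(s/3)<\alpha\le z(s)$.* The claim is Lemma 4.6 with $\xi=z(s)/\alpha$ and $n=\lfloor A(s/3)\rfloor$.

*Case 3: $z(s)<\alpha$.* Lemma 4.7 gives $\varphi(s)\le X(s)+Y(s)\le X(s)+Y(s/3)$.

Integrating the claim gives $\int\varphi\le\int(X+3Y)$. If $z(s)\ge\alpha$, the integrand equals $K(s,\alpha)$. Otherwise it equals $1+\alpha^4+\Delta_{\lfloor A(s)\rfloor}-g_{R(s)}(z(s)/\alpha)$, which is at most $K(s,\alpha)$ because $A(s)\ge R(s)z(s)/\alpha$. ■

The term $D_R(x)$ is positive only when $Rx<2$. A small residual requirement stays small as $\alpha$ decreases, and then makes the term negative. The next lemma shows that the negative part pays for nearly all of the positive part.

**Lemma 4.9** *Fix $s$ with $z=z(s)>0$, and let $R_x=R(s,z/x)$ for $0<x<1$. There is a non-increasing function $\bar D:(0,1)\to[-0.375,\,0.255]$ with $D_{R_x}(x)\le\bar D(x)$ such that*

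$$\int_{1/e}^1\bar D(x)\frac{dx}x\le0.009\qquad\text{and}\qquad0.255-\bar D(x)\le0.65x.\tag{2}$$

**Proof:** The positive integer $R_x$ is non-increasing in $x$. Let $m$ be the smallest of $2,3,4$ with $R_{1-1/m}\le m$, and let $m=5$ if there is none. Define $\bar D$ by the table, and let it equal $0.255$ to the left of the listed intervals.

| $m$ | first interval | second interval | integral in (2) |
|---|---|---|---|
| 2 | none | $0.106-0.481(2x-1)$ on $[\frac12,1)$ | $<0.005$ |
| 3 | $0.106$ on $[\frac13,\frac23)$ | $-0.375(3x-2)$ on $[\frac23,1)$ | $<-0.007$ |
| 4 | $0.106$ on $[\frac13,\frac12)$ | $-0.375\max\{0,4x-3\}$ on $[\frac12,1)$ | $<-0.018$ |
| 5 | $0.106$ on $[\frac13,\frac25)$ | $0$ on $[\frac25,1)$ | $<0.009$ |

The last column uses $\int_{1-1/m}^1(mx-m+1)\frac{dx}x=1-(m-1)\ln\frac m{m-1}$. The second inequality in (2) holds at the ends of each linear piece, and hence everywhere.

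It remains to show $D_{R_x}(x)\le\bar D(x)$. The definitions give four facts.

1. $D_R(x)\le0.255$ always.
2. $D_R(x)\le0.106$ if $x\ge\frac12$ or $Rx\ge1$.
3. $D_R(x)\le0$ if $x\ge\frac23$ or $Rx\ge2$.
4. If $R\le m\le4$, then $D_R$ is convex on $[1-\frac1m,1)$ and its limit at 1 is at most $-0.375$.

Suppose $m\le4$ and $x\ge1-\frac1m$. Then $R_x\le m$. On this interval $\bar D$ is linear, and by facts 2–4 it is at least $D_R$ at both ends for every $R\le m$. Convexity gives the bound.

For the remaining $x$, fact 1 settles $m=2$. If $m\ge3$, the choice of $m$ gives $R_x\ge m$ for $x\le1-\frac1{m-1}$. Fact 2 then gives the bound $0.106$ for all $x\ge\frac13$. Fact 3 gives the bound 0 for all $x\ge\frac12$ if $m=4$, and for all $x\ge\frac25$ if $m=5$. ■

**Lemma 4.10** *For every $s$, we have $\mathbf E_\alpha K(s,\alpha)\le1.82\,(1-z(s))$.*

**Proof:** Let $z=z(s)$. If $z=0$, then $K\le1+0.72^4+0.255<1.82$.

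Let $z>0$, and replace $D_{R(s,\alpha)}$ by $\bar D$ in the definition of $K$. The resulting upper bound is non-decreasing in $\alpha$: each branch is non-decreasing, the first is at most $\frac12$, and the second is at least $0.625$. We may therefore replace $\alpha$ by $\hat\alpha\ge\alpha$. Write the expectation as $I+J$, where $J$ is the contribution of $\bar D$. Put $t=z/h$ and

$$M=\mathbf E\,\hat\alpha^4=\bigl(\tfrac{15}4+16(1-\ln2)\bigr)h^4<0.1455.$$

*Case 1: $t\ge2$.* Here $J=0$ and $I=\frac M2(z^{-4}-1)$. This is convex in $z$, vanishes at $z=1$, and is below $0.2<1.82\cdot0.28$ at $z=0.72$. The lemma follows in this case.

For $t<2$, the events $\hat\alpha>z$ and $he^U>z$ coincide. Since $\bar D$ is non-increasing and $\hat\alpha\le he^U$, the substitution $x=te^{-U}$ gives

$$J\le\int_{t/e}^{\min\{1,t\}}\bar D(x)\frac{dx}x.\tag{3}$$

*Case 2: $t\le1$.* Here $I=1+M$. The intervals $[t/e,1/e]$ and $[t,1]$ have the same measure under $dx/x$. Thus (2) and (3) give

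$$J\le0.009+\int_t^1\bigl(0.255-\bar D(x)\bigr)\frac{dx}x\le0.009+0.65(1-t)\le0.009+1.82(h-z).$$

Hence $I+J\le1.8097-1.82z$.

*Case 3: $1<t<2$.* If $\bar D(t/e)\le0$, then $J\le0$ by (3). Otherwise $\bar D$ is positive on $[1/e,t/e]$, and $J\le0.009$ by (2). Direct integration gives $I+1.82z=1+M+\Psi(t)$, where

$$\Psi(t)=0.6552\,t-\ln t+\tfrac18(1-t^{-4})-\tfrac38h^4(t^4-1).$$

The values of $\Psi$ at $t=1,\,1.1,\ldots,2$, rounded up, are

$$.6552,\ .6622,\ .6619,\ .6590,\ .6554,\ .6521,\ .6493,\ .6470,\ .6449,\ .6427,\ .6400.$$

On $[1,2]$ we have $\Psi''(t)=t^{-2}-\frac52t^{-6}-\frac92h^4t^2\ge-2$. So $\Psi$ exceeds its linear interpolation on this grid by at most $2(0.1)^2/8=0.0025$. Therefore

$$I+J+1.82z\le1.1455+0.6647+0.009<1.82.\qquad■$$

Facility $i$ opens with probability $\mathbf E\min\{1,y_i/\alpha\}$. Lemmas 4.1, 4.8 and 4.10 now give:

**Theorem 4.1** *The algorithm always returns a feasible set $S$. For all $i$, $j$ and $r\le r_j$,*

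$$\Pr[i\in S]\le1.82\,y_i\qquad\text{and}\qquad\mathbf E\,c_j^{(r)}(S)\le1.82\,\mathcal C_j^{(r)}.$$

### 4.5 Removing the Randomness

**Theorem 4.2** *Metric fault–tolerant facility location with arbitrary non-negative weights has a deterministic polynomial time 1.82–approximation algorithm. Its solution costs at most $1.82\,(F^*+C^*)$.*

**Proof:** By Theorem 4.1, one of the 721 values of $\alpha$ gives expected cost at most $1.82(F^*+C^*)$. We try them all and keep the best solution. For each value we fix the choices in Steps C and D one at a time, without increasing the conditional expected cost.

For this we need the conditional distribution of $|T\cap B|$ when $B$ is a ball or a single facility. Given the choices made so far, the generating polynomial of the current set is a known product of linear factors, and (1) holds for the remaining steps. We evaluate $\mathbf E\,t^{|T\cap B|}$ through (1) at $t=1,\ldots,|\mathcal F|+1$ and interpolate.

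Each use of (1) replaces the values on $P_l$ by one positive rational at the pivot, and the other values are never used again. The bit length of the new value is at most the sum of the old lengths plus a polynomial in the input size. All numbers therefore have polynomial length. ■

## 5 Lower Bounds

We first record a limit of the relaxation.

**Proposition 5.1** *The relaxation of Section 2 has integrality gap at least $e/(e-1)>1.58$.*

**Proof:** Place $m$ facilities of cost 1 at one point and $m$ free facilities at distance 1 from it. At the first point place $m$ demands, where the $r^{th}$ has weight 1 on rank $r$ and no other weight. Opening $n$ of the paid facilities costs at least $n+(m-n)=m$.

Fractionally, open the free facilities fully and the paid ones to extent $1/e$. For $s<1$ the $r^{th}$ demand can take $z(s)=\min\{1,m/(er)\}$. The cost is $m/e+\sum_{m/e<r\le m}(1-\frac m{er})=(1-1/e)m+O(1)$. ■

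For hardness we reduce from *label cover*. An instance is a bipartite graph on $(\mathcal U,\mathcal V)$, regular on each side, with a map $\pi_e:\Sigma_{\mathcal V}\to\Sigma_{\mathcal U}$ on each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $v$ to the label of $u$. For every $\eta>0$ there are constant size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied [1, 14]; see [5] for the regular version.

Fix a small rational $\varepsilon>0$ and put

$$k=\lceil1/\varepsilon\rceil+1,\quad L=\lceil5k/\varepsilon\rceil,\quad r=\lceil L^2/\varepsilon^3\rceil,\quad\eta=\varepsilon^3/L^4,\quad\zeta=0.55.$$

Replace each $v\in\mathcal V$ by $\lceil r^2/\varepsilon\rceil$ copies. This preserves regularity and the optimum. Now $r$ independent random edges at a vertex $u$ have distinct endpoints with probability at least $1-\varepsilon$.

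There is a facility $(v,b)$ of cost $1/|\mathcal V|$ for each $v\in\mathcal V$ and $b\in\Sigma_{\mathcal V}$. Each demand is at distance 1 from a set $\mathcal N$ of facilities and at distance 3 from the others. Any two facilities, and any two demands, are at distance 2. This is a metric. There is one demand for each outcome of the following two experiments, so the instance has polynomial size.

- **Covering demands.** Pick a uniform $u\in\mathcal U$, independent uniform edges $e_l=(u,v_l)$ for $l\le k$, and a uniform map $\phi:\Sigma_{\mathcal U}\to\{1,\ldots,k\}$. Let $\mathcal N=\{(v_l,b):\phi(\pi_{e_l}(b))=l\}$. The requirement is 1, and the weight is $2.075$ times the probability of the outcome.

- **Quorum demands.** Pick $u$ and $r$ edges in the same way. Form $Q\subseteq\Sigma_{\mathcal U}$ by including each label independently with probability $\zeta$. Let $\mathcal N=\{(v_l,b):\pi_{e_l}(b)\in Q\}$. The requirement is $r$. Only rank $r$ has positive weight, namely $0.034$ times the probability of the outcome.

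The covering demands follow the constructions of Feige [5] and Guha and Khuller [6]. The quorum demands give the excess over $\alpha_*$.

**Lemma 5.2** *If the label cover instance is satisfiable, some solution costs at most $3.1396+O(\varepsilon)$.*

**Proof:** Open $(v,b)$ when $b$ is the label of $v$ in a satisfying labeling. This opens $|\mathcal V|\ge r$ facilities at cost 1. Every covering demand is served at distance 1. A quorum demand is served at distance 1 if its $v_l$ are distinct and the label of $u$ lies in $Q$. The total is at most $1+2.075+0.034(3-2\zeta+2\varepsilon)$. ■

**Lemma 5.3** *If at most an $\eta$ fraction of the edges can be satisfied, every solution costs at least $4.6-O(\varepsilon)$.*

**Proof:** Fix a solution. We may assume its opening cost is at most 5. Let $S_v$ be the set of labels opened at $v$. Call $v$ *heavy* if $|S_v|>L$ and *light* otherwise. At most a $5/L$ fraction of the vertices are heavy. For a uniform edge $(u,v)$ at $u$, let $\gamma_u$ and $\beta_u$ be the expectations of $|S_v|\mathbf 1[v\text{ light}]$ and $|S_v|\mathbf 1[v\text{ heavy}]$. By regularity, the opening cost is $\mathbf E_u[\gamma_u+\beta_u]$.

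Say that edges $e=(u,v)$ and $e'=(u,v')$ *collide* if $v,v'$ are light and $\pi_e(S_v)\cap\pi_{e'}(S_{v'})\ne\emptyset$. Two independent uniform edges at a uniform $u$ collide with probability at most $L^2\eta$. To see this, label each $v$ by a random member of $S_v$ (arbitrarily if $S_v$ is empty), and label each $u$ by projecting along a random edge. The expected satisfied fraction is at least $L^{-2}$ times the collision probability.

*Covering demands.* With probability at least $1-3\varepsilon$, the $v_l$ are distinct and light, and no two edges collide. Given such edges, $\mathcal N$ contains no open facility with probability at least $(1-1/k)^{\sum_l|S_{v_l}|}$. Apply Jensen's inequality, for each $u$, to the sum over the light $v_l$. The demand pays distance 3 with probability at least

$$\mathbf E_u(1-1/k)^{k\gamma_u}-3\varepsilon\ \ge\ \mathbf E_ue^{-\gamma_u}-4\varepsilon.$$

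*Quorum demands.* Let $Z$ and $Z'$ be the sums of $|\{b\in S_{v_l}:\pi_{e_l}(b)\in Q\}|$ over the light and the heavy $v_l$, respectively. Then $\mathcal N$ contains at most $Z+Z'$ open facilities. Given $u$, the means of $Z$ and $Z'$ are $r\zeta\gamma_u$ and $r\zeta\beta_u$.

The $r$ terms of $Z$ lie in $[0,L]$. Given $u$, the edges are independent, and given the edges, two terms are independent unless their edges collide. Thus $\mathbf E_u\mathrm{Var}(Z/r\mid u)\le L^2/r+L^4\eta\le2\varepsilon^3$. By Chebyshev's inequality, $Z\le r(\zeta\gamma_u+\varepsilon)$ with probability at least $1-2\varepsilon$.

Put $a=(1-\varepsilon)/\zeta$. Let $\tau_u=1$ if $\gamma_u\ge a$, and $\tau_u=\min\{1,\beta_u/(a-\gamma_u)\}$ otherwise. By Markov's inequality for $Z'$, the demand is served at distance 1 with probability at most $\mathbf E_u\tau_u+2\varepsilon$.

*The total.* Let $\Phi(\gamma)=\gamma+2.075(1+2e^{-\gamma})$. The solution costs at least

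$$\mathbf E_u\bigl[\Phi(\gamma_u)+\beta_u+0.034(3-2\tau_u)\bigr]-O(\varepsilon).$$

The convex function $\Phi$ has its minimum at $\ln4.15<a$. If $\gamma_u\ge a$, the bracket is at least $\Phi(a)+0.034$. Otherwise $\beta_u\ge\tau_u(a-\gamma_u)$ and $\Phi(\gamma_u)+a-\gamma_u\ge\Phi(a)$, so the bracket is at least

$$(1-\tau_u)\bigl(\Phi(\ln4.15)+0.102\bigr)+\tau_u\bigl(\Phi(a)+0.034\bigr).$$

Finally, $\Phi(\ln4.15)+0.102>4.6001$ and $\Phi(1/\zeta)+0.034>4.6008$, and $\Phi(a)=\Phi(1/\zeta)-O(\varepsilon)$. ■

Since $4.6/3.1396>1.4651$, a small enough $\varepsilon$ gives:

**Theorem 5.1** *It is NP-hard to approximate metric fault–tolerant facility location with arbitrary non-negative weights within a factor of 1.465.*

The exact threshold, between 1.465 and 1.82, remains open. By Proposition 5.1, a factor below $e/(e-1)$ would require a stronger lower bound on the optimum than the relaxation used here.

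## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[2] P. Brändén and J. Jonasson. Negative dependence in sampling. *Scandinavian Journal of Statistics*, 39(4):830–838, 2012.

[3] J. Byrka, A. Srinivasan, and C. Swamy. Fault-tolerant facility location: a randomized dependent LP-rounding algorithm. *Proceedings of IPCO*, 2010. arXiv:1003.1295.

[4] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85(1):89–101, 1998.

[5] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[6] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31(1):228–248, 1999.

[7] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation algorithm for the fault-tolerant facility location problem. *Journal of Algorithms*, 48(2):429–440, 2003.

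[8] M. Hajiaghayi, W. Hu, J. Li, S. Li, and B. Saha. A constant factor approximation algorithm for fault-tolerant k-median. *ACM Transactions on Algorithms*, 12(3), 2016. arXiv:1307.2808.

[9] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[10] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3):713–721, 1956.

[11] K. Jain and V. Vazirani. An approximation algorithm for the fault tolerant metric facility location problem. *Algorithmica*, 38(3):433–439, 2004.

[12] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Information and Computation*, 222:45–58, 2013.

[13] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

[14] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

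[15] D. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. *Proceedings of 29th ACM STOC*, pages 265–274, 1997.

[16] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *Proceedings of 42nd IEEE FOCS*, pages 588–597, 2001.

[17] C. Swamy and D. Shmoys. Fault-tolerant facility location. *ACM Transactions on Algorithms*, 4(4), 2008.

[18] G. Szegő. Über einige von S. Ramanujan gestellte Aufgaben. *Journal of the London Mathematical Society*, 3:225–232, 1928.

[19] L. Yan and M. Chrobak. LP-rounding algorithms for the fault-tolerant facility placement problem. arXiv:1205.1281, 2012.
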